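\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Jint}{J_i^{\rm int}}
\newcommand{\Jpt}{J_i^{\rm pt}}
\newcommand{\Jkn}{J_i^{\rm kn}}
\newcommand{\Jui}{J_i^{\rm ui}}
\newcommand{\Jsm}{J^{\rm sm}}

\title{Accuracy Limits of Distributed Learning Interval Observers for Systems with Unknown Lipschitz Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how tight the guaranteed state bounds of a sensor network can become when its nodes learn an unknown nonlinearity online. The plant has a known linear part and an unknown time-invariant nonlinearity with known Lipschitz bounds, and all signals lie in known compact convex sets containing the origin. A finite-memory replay observer encloses the state at all times, without matching or excitation conditions. Its asymptotic width is bounded, up to any tolerance, by the value of an extremal problem for four trajectories of the linear part. If the disturbance set is a neighborhood of the origin, this value is the exact minimax width in the limit of a large Lipschitz bound in the input. A second extremal problem gives the minimax point-estimation error in the same sense, and the optimal half-width can be almost twice that error. For an integrator chain whose input can sweep the whole range of the nonlinearity, the optimal small-noise width is given by Kolmogorov's constants for noncausal differentiation, even under communication delays. Observers that treat the nonlinearity as an unknown input lose a factor that, for the middle state, is exponential in the order of the chain.
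\end{abstract}

\section{Introduction}

An interval observer returns bounds that contain the state at every instant \cite{Gouze2000,Efimov2013}. When part of the dynamics is unknown, one may treat that part as a bounded unknown input, or one may try to learn it. The motivation for learning is that it should tighten the bounds. However, the model has to be learned from uncertain states, and the enclosure has to remain valid meanwhile. The question addressed here is how narrow the intervals at a given sensor node can eventually become, over all possible observers and learning laws.

Distributed interval observers are available for known linear models \cite{Wang2025}, and neural interval observers have been proposed for unknown nonlinearities \cite{Yi2022}. Vu \emph{et al.} \cite{Vu2026} combine the two with experience replay \cite{Chowdhary2010}. They prove ultimate boundedness under a matching condition and a data-richness condition, and they prove enclosure under the assumption that the online models bracket the nonlinearity. The closest construction with proved enclosure is that of Khajenejad \emph{et al.} \cite{Khajenejad2020}, which learns a Lipschitz model and has bounded widths under a sufficient condition. Learning-based point observers appear in \cite{Chakrabarty2020,Taghavifar2026}. These results bound the errors of particular designs and leave the best achievable accuracy open. Optimality has been studied when the nonlinearity is replaced by an arbitrary bounded signal, through indistinguishable pairs of trajectories \cite{Milanese1991} and through optimal causal differentiators \cite{Seeber2026}. That setting discards the time invariance on which learning depends.

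This paper identifies the worst-case value of that time invariance, for bounded Lipschitz nonlinearities and compact convex signal bounds. \emph{First}, a distributed replay observer is shown to achieve, up to any tolerance, a width \(\Jint\) and a point error \(\Jpt/2\), both defined by model-free extremal problems (Theorem~\ref{thm:upper}). \emph{Second}, when the disturbance set is a neighborhood of the origin, both values are shown to be optimal as the Lipschitz bound \(\Lambda\) in the input grows (Theorem~\ref{thm:lower}). Under rank and interiority conditions, \(\Jint\) vanishes with the noise exactly when the Rosenbrock matrix has full column rank on the imaginary axis and the Lipschitz bound in the state is below an explicit threshold (Theorem~\ref{thm:zero}). Unstable zeros, which rule out unknown-input observers \cite{Hautus1983}, are thus allowed. \emph{Third}, for integrator chains with \(\Lambda\) at least the bound on the nonlinearity, the sharp small-noise constant is found (Theorem~\ref{thm:chain}). Without delays, it is approached with a number of stored records that does not depend on the noise level (Theorem~\ref{thm:table}).

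Several ideas come from earlier work. Prediction from a similar past episode is Lorenz's method of analogues \cite{Lorenz1969}, and Xie and Guo used it to find the limits of feedback for unknown Lipschitz systems \cite{Xie2000}. Training a causal estimator on a noncausal one appears in \cite{Teichner2022}, and noncausal inversion of hyperbolic zero dynamics in \cite{Devasia1996}. The contrast between the interval and point problems parallels that between self-aware and mistake-bounded learning \cite{Li2008}.

\section{Problem Formulation and Preliminaries}

\subsection{Graph-Theoretic Preliminaries}

The nodes \(\mathcal V=\{1,\ldots,N\}\) have synchronized clocks and communicate over a fixed strongly connected directed graph. Each edge has a known constant delay, possibly zero. Let \(\tau_{ij}\) be the least total delay of a path from \(j\) to \(i\), with \(\tau_{ii}=0\), and let \(\tau:=\max_{i,j}\tau_{ij}\). Vector norms \(|\cdot|\) are Euclidean, and \(\mathbb B\) is the closed unit ball.

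\subsection{Networked Nonlinear System}

The plant and the sensors are
\begin{equation}
\dot x=Ax+Bf(Hx,u)+d,\qquad y_j=C_jx+v_j,
\label{eq:plant}
\end{equation}
where \(x\in\R^n\), \(j\in\mathcal V\), and the matrices \(A\), \(0\ne B\in\R^{n\times r}\), \(H\in\R^{q\times n}\), and \(C_j\) are known. Put \(C:=\operatorname{col}\{C_1,\ldots,C_N\}\). The input \(u\) is known to all nodes and is an arbitrary measurable signal in \(\mathbb U:=[-1,1]^m\), \(m\ge1\).

\begin{assumption}\label{ass:sets}
The state, the nonlinearity, the disturbance, and the measurement noises take values in known compact convex sets \(\Omega\), \(\mathbb W\), \(\mathbb D\), and \(\mathbb V_j\), respectively. Each set contains the origin.
\end{assumption}

\begin{assumption}\label{ass:f}
The unknown map \(f:\R^q\times\mathbb U\to\mathbb W\) satisfies
\[
|f(z,u)-f(z',u')|\le L|z-z'|+\Lambda|u-u'|
\]
with known \(L\ge0\) and \(\Lambda>0\).
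\end{assumption}

These two assumptions hold throughout. The next one is used only where it is cited.

\begin{assumption}\label{ass:interior}
There is \(\varrho>0\) with \(\varrho\mathbb B\subset\mathbb D\).
\end{assumption}

A \emph{run} on \([0,t]\) or \([0,\infty)\) consists of such an \(f\), measurable signals \(u,d,v_j\) with values in their sets, and a solution of \eqref{eq:plant} that stays in \(\Omega\). Let \(M:=\max_{w\in\mathbb W}|w|\), and let \(S\) be the maximum of \(|Ax+Bw+d|\) over \(\Omega\times\mathbb W\times\mathbb D\). The sets in Assumption~\ref{ass:sets} are called \emph{symmetric} if each equals its negative.

\subsection{Problem Statement}

Fix a node \(i\) and a vector \(c\in\R^n\). Coordinate vectors \(c\) give componentwise state intervals. Under any protocol, what node \(i\) knows at time \(t\) is determined by \(u\) on \([0,t]\) and by each \(y_j\) on \([0,t-\tau_{ij}]\).

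\begin{definition}
An \emph{interval observer} is a deterministic rule that maps these data to an interval \(I(t)\) containing \(c^\top x(t)\), for every \(t\) and every run on \([0,t]\). A \emph{point observer} is any deterministic rule that maps these data to a number \(\hat z(t)\).
\end{definition}

No restriction is placed on memory, computation, or architecture.

\begin{problem}
Determine the optimal width and the optimal error,
\begin{align*}
\mathsf W_i(\Lambda)&:=\inf\,\sup\,\limsup_{t\to\infty}\,\operatorname{length}I(t),\\
\mathsf E_i(\Lambda)&:=\inf\,\sup\,\limsup_{t\to\infty}\,|\hat z(t)-c^\top x(t)|,
\end{align*}
where the infima are over observers and the suprema are over runs on \([0,\infty)\).
\end{problem}

Both values are nondecreasing in \(\Lambda\), and taking midpoints gives \(2\mathsf E_i\le\mathsf W_i\). Their limits as \(\Lambda\to\infty\) are the natural benchmarks when, as in \cite{Vu2026}, only the dependence on the state is subject to a Lipschitz restriction.

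\subsection{Indistinguishable Motions}

The answer is stated in terms of the linear part alone.

\begin{definition}
A \emph{motion} on a time interval is a pair \(X=(x,w)\), with \(x\) absolutely continuous in \(\Omega\) and \(w\) measurable in \(\mathbb W\), such that \(\dot x-Ax-Bw\in\mathbb D\) almost everywhere. Unless specified otherwise, the interval is \((-\infty,0]\) or \(\R\). Two motions are \emph{linked} if
\[
|w-w'|\le L|H(x-x')|\quad\text{a.e. on }(-\infty,0].
\]
A family of motions \(X^a\) \emph{agrees} at \((j,t)\) if
\begin{equation}
\textstyle\bigcap_a\big(C_jx^a(t)+\mathbb V_j\big)\ne\varnothing.
\label{eq:agree}
\end{equation}
It \emph{agrees in the past} if this holds for all \(j\) and all \(t\le-\tau_{ij}\). It \emph{agrees always} if its members are defined on \(\R\) and this holds for all \(j\) and \(t\).
\end{definition}

Thus, agreeing motions can produce the same measurements, and linked motions are consistent with a common model and input. Three reference widths are obtained as suprema of \(c^\top(x(0)-x'(0))\):
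\begin{itemize}
\item \(\Jui\) (unknown input), over pairs that agree in the past;
\item \(\Jkn\) (known model), over linked pairs that agree in the past;
\item \(\Jsm\) (noncausal smoothing), over pairs that agree always.
\end{itemize}

\begin{definition}
A \emph{quadruple} consists of motions \(X^1,\ldots,X^4\) that agree in the past, with \(X^1\) linked to \(X^2\) and \(X^3\) linked to \(X^4\). Its \emph{gap} is \(c^\top(x^1(0)-x^4(0))\).
\begin{itemize}
\item \(\Jint\) is the supremum of the gap over quadruples in which \(X^2,X^3\) agree always.
\item \(\Jpt\) is the supremum of the gap over quadruples in which \(X^1,X^3\) agree always and \(X^2,X^4\) agree always.
\end{itemize}
\end{definition}

In the first problem, \(X^2\) and \(X^3\) represent two models that hindsight cannot separate. The motions \(X^1\) and \(X^4\) are the present states that these models allow.

\begin{lemma}\label{lem:sandwich}
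One has \(\Jsm\le\Jpt\le\Jint\le\Jui\) and
\begin{equation}
\Jpt\le\Jsm+\Jkn,\qquad \Jint\le\Jsm+2\Jkn.
\label{eq:sandwich}
\end{equation}
For symmetric sets, also \(\Jkn\le\Jint\).
\end{lemma}

\begin{IEEEproof}
The first three inequalities follow by considering \((X,X,X',X')\), \((X^1,X^1,X^3,X^4)\), and \((X^1,X^4)\), respectively. For \eqref{eq:sandwich}, split the gap at \(x^3(0)\), and then at both \(x^2(0)\) and \(x^3(0)\). Finally, let the sets be symmetric and let \(X,X'\) agree in the past. Then \(X^\circ:=(X-X')/2\) is a motion and
\begin{equation}
\pm C_jx^\circ(t)\in\mathbb V_j\qquad(t\le-\tau_{ij}).
\label{eq:sym}
\end{equation}
If \(X,X'\) are linked, then \((X^\circ,0,0,-X^\circ)\) is admissible for \(\Jint\) and has gap \(c^\top(x(0)-x'(0))\).
\end{IEEEproof}

The term \(\Jsm\) in \eqref{eq:sandwich} does not depend on the node or on the delays. The network enters these bounds only through the known-model term.

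\section{Distributed Replay Interval Observer}
\label{sec:observer}

\subsection{Observer Architecture}

Choose an integer \(T\ge1\) and put \(\delta:=1/T\). The multiples of \(\delta\) are the \emph{sampling times}, and the intervals between consecutive ones are \emph{slots}. Partition \(\mathbb U\) into finitely many Borel cells of diameter at most \(\delta/\Lambda\). Each slot is described by symbols from fixed finite alphabets:
\begin{itemize}
\item the \emph{input symbol} is the vector of fractions of the slot that \(u\) spends in each cell, rounded with \(\ell_1\) error at most \(\delta\);
\item the \emph{output symbol} of node \(j\) is the mean of \(y_j\) over the slot, rounded with error at most \(\delta\).
\end{itemize}
Output symbols are relayed along paths of least delay.

At a sampling time \(t\ge T\), index the slots relative to \(t\). The \emph{key} of \(t\) lists the input symbols of the slots in \([-T,0]\) and, for each \(j\), the output symbols of the slots in \([-T,-\tau_{ij}]\). Node \(i\) knows the key at time \(t\). The \emph{episode} of \(t\) consists of the key and all output symbols of the slots in \([-T,T]\). At the first sampling time not earlier than \(t+T+\tau\), node \(i\) adds this episode to its replay stack, unless it is already there. Nothing is ever removed.

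The number \(N_\delta\) of possible episodes is finite. Hence the observer uses finitely many bits of memory and a finite data rate on each link.

\subsection{Interval Reconstruction}

Write \(\langle\cdot\rangle\) for the mean over a slot. A motion \emph{fits} a key or an episode if each output symbol of each node \(j\) listed there lies in \(\langle C_jx\rangle+\mathbb V_j+\delta\mathbb B\). Two motions are \emph{\(\delta\)-linked} if, on each slot in \([-T,0]\),
\begin{equation}
|\langle w-w'\rangle|\le L\langle|H(x-x')|\rangle+K_0\delta,
\label{eq:dlink}
\end{equation}
where \(K_0:=2(L\|H\|S+1+M)\).

Let \(\sigma\) be the current key, and let \(\mathcal H_\sigma\) be the set of stored episodes with that key. Define two candidate sets.
\begin{itemize}
\item \(\mathcal X\) consists of the motions on \([-T,0]\) that fit \(\sigma\) and that, for every \(\rho\in\mathcal H_\sigma\), are \(\delta\)-linked to some motion on \([-T,T]\) fitting \(\rho\).
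\item \(\mathcal X^\circ\) consists of the motions on \([-T,T]\) that fit some episode in \(\mathcal H_\sigma\) and whose restrictions belong to \(\mathcal X\).
\end{itemize}
On \([t,t+\delta)\), the interval \(I\) is the closed convex hull of \(\{c^\top x(0):X\in\mathcal X\}\), enlarged by \(|c|S\delta\) on each side. The point estimate is the midpoint of the corresponding hull for \(\mathcal X^\circ\), or zero if \(\mathcal X^\circ\) is empty. Before time \(T\), the outputs are \(c^\top\Omega\) and zero.

No model of \(f\) is fitted. Time invariance is used only through the following fact.

\begin{lemma}\label{lem:link}
Consider a run, and put \(w:=f(Hx,u)\). If the sampling times \(t\) and \(s\) have the same key, then the motions \((x,w)(t+\cdot)\) and \((x,w)(s+\cdot)\) are \(\delta\)-linked.
\end{lemma}

\begin{IEEEproof}
Denote the two shifts by \((x,w,u)\) and \((x',w',u')\). Then
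\begin{align*}
w-w'={}&[f(Hx,u)-f(Hx,u')]\\
&+[f(Hx,u')-f(Hx',u')].
\end{align*}
The second bracket has norm at most \(L|H(x-x')|\). In the mean of the first bracket over a slot, freezing \(x\) at one instant costs at most \(2L\|H\|S\delta\). Replacing \(u\) and \(u'\) by fixed representatives of their cells costs at most \(2\delta\). The two vectors of fractions differ by at most \(2\delta\) in \(\ell_1\), so the remaining mean has norm at most \(2M\delta\).
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
For every \(\varepsilon>0\), the following holds for all sufficiently small \(\delta\). For every key \(\sigma\) and every nonempty set \(\mathcal H_\sigma\) of episodes with that key, two values of \(c^\top x(0)\) differ by at most \(\Jint+\varepsilon\) on \(\mathcal X\), and by at most \(\Jpt+\varepsilon\) on \(\mathcal X^\circ\).
\end{lemma}

\begin{IEEEproof}
Suppose that the first claim fails along a sequence \(\delta\to0\). For each such \(\delta\), take \(X^1,X^4\in\mathcal X\) with \(c^\top(x^1(0)-x^4(0))>\Jint+\varepsilon\), and take \(\rho\in\mathcal H_\sigma\). There are motions \(X^2,X^3\) that fit \(\rho\) and are \(\delta\)-linked to \(X^1,X^4\), respectively. All four fit \(\sigma\).

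The states are uniformly bounded and \(S\)-Lipschitz, and \(T\to\infty\). Along a subsequence, each \(x^a\) converges locally uniformly, and \(\dot x^a\) and \(w^a\) converge weakly in \(L^2\) on bounded intervals. Pointwise constraints given by closed convex sets are preserved under weak convergence. The limits are therefore motions, defined on \(\R\) for \(a=2,3\).

Sum \eqref{eq:dlink} over the slots inside a fixed interval \([t_1,t_2]\subset(-\infty,0]\) and pass to the limit. This gives
\[
\Big|\int_{t_1}^{t_2}(w^1-w^2)\Big|\le L\int_{t_1}^{t_2}|H(x^1-x^2)|.
\]
By Lebesgue differentiation, the limits \(X^1,X^2\) are linked. The same holds for \(X^3,X^4\).

Fix \(j\) and \(t<-\tau_{ij}\). For small \(\delta\), the key contains the output symbol of node \(j\) for a slot containing \(t\). This symbol is within \((1+\|C_j\|S)\delta\) of each of the four sets \(C_jx^a(t)+\mathbb V_j\). Any cluster point of these symbols lies in the intersection \eqref{eq:agree} for the limits. Continuity and compactness extend the agreement to \(t=-\tau_{ij}\). The same argument with the symbols of \(\rho\) shows that the limits \(X^2,X^3\) agree always. This is an admissible quadruple with gap at least \(\Jint+\varepsilon\), a contradiction.

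For the second claim, let \(X^1,X^4\in\mathcal X^\circ\) fit \(\rho,\rho'\in\mathcal H_\sigma\), respectively. Choose \(X^2\) fitting \(\rho'\) and \(\delta\)-linked to \(X^1\). Choose \(X^3\) fitting \(\rho\) and \(\delta\)-linked to \(X^4\). The same passage to the limit gives a quadruple in which \(X^1,X^3\) agree always and \(X^2,X^4\) agree always. Its gap cannot exceed \(\Jpt\).
\end{IEEEproof}

\section{Interval-Enclosure and Optimality Analysis}

\subsection{Enclosure and Achievable Accuracy}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:sets} and~\ref{ass:f} hold, and let \(\varepsilon>0\). For sufficiently small \(\delta\), the observer of Section~\ref{sec:observer} has the following properties.
\begin{enumerate}
\item On every run, \(c^\top x(t)\in I(t)\) at all times.
\item On every infinite run,
\[
\operatorname{length}I(t)\le\Jint+\varepsilon,\quad
|\hat z(t)-c^\top x(t)|\le\tfrac12\Jpt+\varepsilon
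\]
outside finitely many slots, whose total length is at most \(T+N_\delta(T+\tau+2\delta)\).
\end{enumerate}
In particular, \(\mathsf W_i(\Lambda)\le\Jint\) and \(2\mathsf E_i(\Lambda)\le\Jpt\) for every \(\Lambda\).
\end{theorem}

\begin{IEEEproof}
Let \(t\ge T\) be a sampling time with key \(\sigma\). The true motion shifted to \(t\) fits \(\sigma\), because each \(\mathbb V_j\) is convex. Each \(\rho\in\mathcal H_\sigma\) is the episode of some time \(s\le t-T\). The true motion shifted to \(s\) fits \(\rho\), and Lemma~\ref{lem:link} shows that the two shifts are \(\delta\)-linked. Hence the current true motion belongs to \(\mathcal X\). The enlargement by \(|c|S\delta\) covers the following slot, which proves 1).

Call \(t\) \emph{good} if its own episode is already in the stack at time \(t\). At a good time, \(\mathcal H_\sigma\) is nonempty and the true motion belongs to \(\mathcal X^\circ\). Apply Lemma~\ref{lem:spread} with \(\varepsilon/2\), and take \(2|c|S\delta\le\varepsilon/2\). Both bounds in 2) then hold on the slot following each good time. A sampling time \(t\ge T\) that is not good lies within \(T+\tau+\delta\) after the first occurrence of its episode. There are at most \(N_\delta\) first occurrences, which proves 2).
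\end{IEEEproof}

\begin{remark}
Only the total length of the exceptional slots can be bounded, since the input may enter a new regime arbitrarily late. The enclosure is valid on those slots as well. The proof also applies with any known modulus of continuity in \(u\), after adjusting the cell size. The number \(N_\delta\) is very large and the reconstruction is a nonconvex problem, so no claim of computational efficiency is made.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{ass:sets}--\ref{ass:interior} hold. There is a constant \(K\), independent of \(\Lambda\), such that for \(0<\eta<1\) and \(\Lambda\ge K\eta^{-4(q+r)}\),
\begin{align*}
(1-\eta)\Jint&\le\mathsf W_i(\Lambda)\le\Jint,\\
(1-\eta)\Jpt&\le2\mathsf E_i(\Lambda)\le\Jpt.
\end{align*}
Consequently,
\[
\lim_{\Lambda\to\infty}\mathsf W_i(\Lambda)=\Jint,\qquad
\lim_{\Lambda\to\infty}\mathsf E_i(\Lambda)=\tfrac12\Jpt.
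\]
If the sets are also symmetric, then for the same \(\Lambda\) every interval observer that uses only a sliding data window of fixed length has worst-case asymptotic width at least \((1-\eta)\Jui\).
\end{theorem}

\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:upper}. Put \(\beta:=\eta\varrho/(2\|B\|)\).

\emph{Step 1: Two plants.} Let \(\mathcal T\) be the compact set of tuples \((z^a,w^a)_{a=1}^4\in(H\Omega\times\mathbb W)^4\) satisfying
\[
|w^1-w^2|\le L|z^1-z^2|,\qquad |w^3-w^4|\le L|z^3-z^4|.
\]
Choose a \(\beta/(1+L)\)-net in \(\mathcal T\), with \(G=O(\eta^{-4(q+r)})\) points. For the net point with index \(\alpha\), define
\[
g_\alpha(z):=w^2+(w^1-w^2)\min\Big\{1,\frac{|z-z^2|}{|z^1-z^2|}\Big\},
\]
with \(g_\alpha\equiv w^2\) if \(z^1=z^2\). Define \(g'_\alpha\) in the same way from the entries \(3,4\). These maps are \(L\)-Lipschitz and take values in \(\mathbb W\). For every tuple in \(\mathcal T\), some index \(\alpha\) satisfies
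\begin{equation}
\begin{aligned}
|g_\alpha(z^a)-w^a|&\le\beta\quad(a=1,2),\\
|g'_\alpha(z^a)-w^a|&\le\beta\quad(a=3,4).
\end{aligned}
\label{eq:label}
\end{equation}

Take inputs \(u^{(1)},\ldots,u^{(G)}\in\mathbb U\) whose first coordinates are equally spaced across \([-1,1]\). Set \(f(\cdot,u^{(\alpha)}):=g_\alpha\) and \(f'(\cdot,u^{(\alpha)}):=g'_\alpha\), and interpolate linearly in the first input coordinate. Both maps satisfy Assumption~\ref{ass:f} once \(\Lambda\ge G\operatorname{diam}\mathbb W\). This fixes \(K\). The \emph{label} of a tuple is the input \(u^{(\alpha)}\) with the least index satisfying \eqref{eq:label}. It is a Borel function of the tuple.

\emph{Step 2: Cutoff.} Let \(\chi(t):=(1-\eta)\max\{0,1-|t|/T_1\}\), with \(T_1\) so large that \(|\dot\chi||x|\le\eta\varrho/2\) for all \(x\in\Omega\). Let \((x,w)\) be a motion with disturbance \(d\), and let \(|\tilde w-\chi w|\le\beta\). Then
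\begin{align}
\tfrac{d}{dt}(\chi x)-A\chi x-B\tilde w
&=\chi d+\dot\chi x+B(\chi w-\tilde w)\notag\\
&\in(1-\eta)\mathbb D+\eta\varrho\mathbb B\subset\mathbb D.
\label{eq:slack}
\end{align}
Multiplication by \(\chi\) preserves the state constraint, links, and agreement, because all sets are convex and contain zero.

Given a quadruple with gap \(\Delta\), replace each \(X^a\) by \(\chi X^a\). The gap becomes \((1-\eta)\Delta\), and the motions vanish for \(|t|\ge T_1\). On \([-T_1,0]\), apply the label of \((Hx^a(t),w^a(t))_{a=1}^4\), with an arbitrary value on the null set where it is undefined. By \eqref{eq:label} and \eqref{eq:slack}, under this one input, \(x^1,x^2\) are trajectories of \(f\) and \(x^3,x^4\) are trajectories of \(f'\). For \(t\le-\tau_{ij}\), let \(y_j(t)\) be a measurable selection from the fourfold intersection \eqref{eq:agree}. Such selections exist because the intersections are nonempty and compact and have a closed graph.

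\emph{Step 3: Intervals.} Suppose that \(X^2,X^3\) agree always. On \((0,T_1]\), apply the label of \((X^2,X^2,X^3,X^3)\). For \(t>-\tau_{ij}\), select \(y_j\) from the intersection for \(X^2,X^3\). This defines a data block on \([-T_1,T_1]\). Plant \(f\) produces it along \(x^2\), and plant \(f'\) produces it along \(x^3\). Both trajectories start and end at zero, so repeating the block gives two infinite runs with identical data.

Consider the center of any block. In the run of \(f\), replace \(x^2\) by \(x^1\) on the first half of that block. In the run of \(f'\), replace \(x^3\) by \(x^4\) there. Measurements from this half-block that have not yet reached node \(i\) are assigned zero noise. The results are two finite runs that give node \(i\) the same data as before. Its interval must contain both \(c^\top x^1(0)\) and \(c^\top x^4(0)\). Its length is therefore at least \((1-\eta)\Delta\) at the center of every block. Taking the supremum over quadruples proves the first lower bound.

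\emph{Step 4: Point estimates.} Suppose instead that \(X^1,X^3\) agree always and that \(X^2,X^4\) agree always. Complete the data of Step~2 in two ways. Block~A uses the labels of \((X^1,X^1,X^3,X^3)\) for \(t>0\), and outputs common to \(X^1,X^3\) for \(t>-\tau_{ij}\). Block~B does the same with \(X^2,X^4\). Every sequence of these blocks is produced by both plants. Plant \(f\) follows \(x^1\) in A and \(x^2\) in B, whereas \(f'\) follows \(x^3\) in A and \(x^4\) in B.

At the center of a block, node \(i\) cannot yet tell A from B. Its estimate \(\hat z\) is thus determined by the earlier blocks. Choose the blocks recursively, taking A if \(|\hat z-c^\top x^1(0)|\ge(1-\eta)\Delta/2\) and B otherwise. In the second case, \(|\hat z-c^\top x^4(0)|\ge(1-\eta)\Delta/2\). If A is chosen infinitely often, the run of \(f\) has asymptotic error at least \((1-\eta)\Delta/2\). Otherwise the run of \(f'\) does. This proves the second lower bound.

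\emph{Step 5: Sliding windows.} Let \(X,X'\) agree in the past, and put \(X^\circ:=(X-X')/2\). Apply Step~2 to \((X^\circ,X^\circ,-X^\circ,-X^\circ)\). By \eqref{eq:sym}, the selected outputs may be taken to be zero. Under the label of the zero tuple, both \(f\) and \(f'\) can rest at the origin, by \eqref{eq:slack}.

Take the run with zero nonlinearity, state, and noises whose input consists of the half-blocks of Step~2, separated by rest inputs of lengths tending to infinity. At the end of each sufficiently late half-block, the data window is also that of two other runs. These rest from time zero and then follow \(\pm\chi x^\circ\). The interval therefore has length at least \((1-\eta)c^\top(x(0)-x'(0))\) infinitely often. Taking the supremum over \(X,X'\) completes the proof.
\end{IEEEproof}

Thus, in the worst case over \(\Lambda\), no choice of model architecture or adaptation law improves on replay. For symmetric sets, none of the improvement from \(\Jui\) to \(\Jint\) is available from a sliding window.

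\subsection{Vanishing Interval Widths}

Consider the collective rank condition
\begin{equation}
\operatorname{rank}\begin{bmatrix}\mathrm i\omega I-A&-B\\ C&0\end{bmatrix}=n+r
\quad\text{for all }\omega\in\R.
\label{eq:rank}
\end{equation}
Let \(\mathcal Z\) be the largest subspace of \(\ker C\) with \(A\mathcal Z\subset\mathcal Z+\operatorname{im}B\). Choose \(F\) with \((A+BF)\mathcal Z\subset\mathcal Z\), and let \(Z\) be the restriction of \(A+BF\) to \(\mathcal Z\) \cite{Trentelman2001}. Let \(\mathcal Z_+\) be the spectral subspace of \(Z\) for the open right half-plane. Define \(L^*\) as the least \(\lambda\ge0\) for which some \(\xi\in\mathcal Z_+\setminus\{0\}\) satisfies
\begin{equation}
|Fe^{Zt}\xi|\le\lambda|He^{Zt}\xi|\qquad\text{for all }t\le0.
\label{eq:threshold}
\end{equation}
Set \(L^*:=\infty\) if there is no such \(\lambda\). Otherwise the minimum exists, by compactness of the unit sphere.

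\begin{theorem}\label{thm:zero}
Suppose that \(B\) has full column rank and that \(\Omega\) and \(\mathbb W\) are neighborhoods of the origin. Replace \(\mathbb D\) and \(\mathbb V_j\) by \(\nu\mathbb D\) and \(\nu\mathbb V_j\). Then \(\Jint\to0\) as \(\nu\downarrow0\) for every \(c\) if and only if \eqref{eq:rank} holds and \(L<L^*\). The criterion is the same for all nodes and all delays.
\end{theorem}

\begin{IEEEproof}
The value \(\Jint\) is nondecreasing in \(\nu\). The passage to the limit in Lemma~\ref{lem:spread} shows that its limit equals its value at \(\nu=0\). Hence let \(\nu=0\).

If \eqref{eq:rank} fails, there is a nonzero kernel vector \((x_0,w_0)\), and \(x_0\ne0\) because \(B\) is injective. A small multiple of the real or imaginary part of \(e^{\mathrm i\omega t}(x_0,w_0)\) is a motion \(X\) on \(\R\) with \(Cx\equiv0\) and \(x(0)\ne0\). The quadruple \((X,X,-X,-X)\) has positive gap for \(c=x(0)\). If \(L\ge L^*\), take a small \(\xi\ne0\) satisfying \eqref{eq:threshold} with \(\lambda=L\), and put \(X:=(e^{Zt}\xi,Fe^{Zt}\xi)\) for \(t\le0\). Then \((X,0,0,-X)\) has positive gap for \(c=\xi\).

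Conversely, assume both conditions. An eigenvector \(x_0\) of \(Z\) with eigenvalue \(\mathrm i\omega\) would give the kernel vector \((x_0,Fx_0)\) in \eqref{eq:rank}. So \(Z\) has no imaginary eigenvalue. If \(Bw_0\in\mathcal Z\), then \(x_0:=-Z^{-1}Bw_0\) gives the kernel vector \((x_0,Fx_0+w_0)\) at \(\omega=0\). Hence \(w_0=0\).

Let \((e,\tilde w)\) be a difference of motions with \(Ce=0\) on an interval. The span \(\mathcal S\) of the values of \(e\) there satisfies \(A\mathcal S\subset\mathcal S+\operatorname{im}B\), so \(e\) stays in \(\mathcal Z\). Then \(B(\tilde w-Fe)=\dot e-Ze\in\mathcal Z\), which forces \(\tilde w=Fe\) and \(\dot e=Ze\).

For a pair that agrees always, \(e\) is bounded on \(\R\) and therefore vanishes. Thus \(\Jsm=0\). For a linked pair that agrees in the past, boundedness gives \(e(-\tau)\in\mathcal Z_+\), and \(L<L^*\) gives \(e(-\tau)=0\). The link also yields \(|\dot e|\le(\|A\|+L\|B\|\|H\|)|e|\) on \([-\tau,0]\), so \(e(0)=0\). Thus \(\Jkn=0\), and \eqref{eq:sandwich} gives \(\Jint=0\).
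\end{IEEEproof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:zero}, if \(\mathcal Z_+\ne\{0\}\), the motions \(\pm(e^{Zt}\xi,Fe^{Zt}\xi)\) keep \(\Jui\) bounded away from zero for \(c=\xi\). Learning then makes a qualitative difference. The hypotheses of \cite{Vu2026} exclude this case. In the notation of that paper, suppose that \((sI-A)x_0=Bw_0\) and \(Cx_0=0\) with \(x_0\ne0\). Then \(z:=\operatorname{col}\{T_ix_0\}\) satisfies \(sz=\mathcal M_Dz+\operatorname{col}\{B_iw_0\}\). The matching condition gives \(2\operatorname{Re}(s)\,z^*\mathcal Pz=-z^*\mathcal Qz<0\), so every zero is stable.
\end{remark}

\section{Closed-Form Results}

\subsection{Integrator Chains}

Let \(n\ge2\), and consider
\begin{equation}
\begin{gathered}
\dot x_1=x_2,\quad\ldots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=f(x,u),\\
y=x_1+v,\qquad |v|\le\nu,\qquad\mathbb W=[-M,M],
\end{gathered}
\label{eq:chain}
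\end{equation}
where \(M,\nu>0\), \(\mathbb D=\{0\}\), and \(\Omega\) is a neighborhood of the origin. One node measures \(y\), and the others measure nothing. Put \(a_\ell:=\nu^{1-\ell/n}M^{\ell/n}\).

Kolmogorov's inequality \cite{Kolmogorov1939} states that a bounded function \(g\) on \(\R\) with Lipschitz \(g^{(n-1)}\) satisfies, for \(0<\ell<n\),
\begin{equation}
\|g^{(\ell)}\|_\infty\le K_{n,\ell}\|g\|_\infty^{1-\ell/n}\|g^{(n)}\|_\infty^{\ell/n}.
\label{eq:kolmogorov}
\end{equation}
Here
\[
K_{n,\ell}:=\frac{\kappa_{n-\ell}}{\kappa_n^{1-\ell/n}}\le\frac\pi2,
\qquad
\kappa_p:=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(p+1)}}{(2k+1)^{p+1}}.
\]
Equality holds for the periodic Euler splines. Their \(n\)th derivative has constant modulus, and they can be scaled to any positive values of \(\|g\|_\infty\) and \(\|g^{(n)}\|_\infty\).

\begin{theorem}\label{thm:chain}
For \eqref{eq:chain}, let \(c^\top x=x_{\ell+1}\) with \(0<\ell<n\), and let \(\Lambda\ge M\). For every node and all sufficiently small \(\nu\),
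\[
2K_{n,\ell}a_\ell\le2\mathsf E_i(\Lambda)\le\mathsf W_i(\Lambda)\le2K_{n,\ell}a_\ell+K_1\nu,
\]
where \(K_1\) depends only on \(n\), \(L\), and \(\tau\).
\end{theorem}

\begin{IEEEproof}
Let \(g\) be the Euler spline with \(\|g\|_\infty=\nu\) and \(|g^{(n)}|=M\). Apply the input \(u_1=g^{(n)}/M\) to the two plants \(f=\pm Mu_1\). Both produce \(y\equiv0\), with \(x_1=\pm g\), and both states stay in \(\Omega\) for small \(\nu\). Periodicity gives the lower bound.

Let \(e\) be the difference of the first coordinates of two motions. If they agree always, then \(|e|\le2\nu\) and \(|e^{(n)}|\le2M\) on \(\R\). Hence \(\Jsm\le2K_{n,\ell}a_\ell\) by \eqref{eq:kolmogorov}.

If they are linked and agree in the past, take supremum norms on \((-\infty,-\tau]\) and put \(\mu:=\max_{p<n}\|e^{(p)}\|_\infty<\infty\). The link gives \(\|e^{(n)}\|_\infty\le L\sqrt n\,\mu\). Taylor's formula on short intervals gives, for every \(\gamma>0\),
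\[
\mu\le\gamma\|e^{(n)}\|_\infty+K(n,\gamma)\|e\|_\infty.
\]
Choosing \(\gamma L\sqrt n\le1/2\) yields \(\mu=O(\nu)\). Gr\"onwall's inequality extends this bound to time zero, so \(\Jkn=O(\nu)\). Theorem~\ref{thm:upper} and \eqref{eq:sandwich} complete the proof.
\end{IEEEproof}

\begin{remark}
Suppose that an interval observer must be valid for every measurable signal \(|\dot x_n|\le M\). For small \(\nu\), on the data \(y\equiv0\) it must at every time allow the histories \(\pm g\), where, in relative time \(t\le0\),
\[
g(t):=2\nu\max\{0,1+t/t_0\}^n-\nu,\quad t_0:=(2\,n!\,\nu/M)^{1/n}.
\]
Its half-width for \(x_{\ell+1}\) is therefore at least
\[
g^{(\ell)}(0)=\frac{(2\,n!)^{1-\ell/n}}{(n-\ell)!}\,a_\ell.
\]
For \(n=2\ell\), this constant is \(\sqrt{2\binom n\ell}\), which grows exponentially, whereas \(K_{n,\ell}\le\pi/2\). For \(n=2\) the two constants are \(2\) and \(\sqrt2\). For \(n=4\) they are \(\sqrt{12}\) and \(\sqrt{6/5}\).
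\end{remark}

Without delay, the constant is approached by a simpler observer. It uses a heavily smoothed causal differentiator and learns the bias of that differentiator in hindsight.

\begin{theorem}\label{thm:table}
For \eqref{eq:chain} without delay, fix \(L\), \(\Lambda\), and \(\varepsilon>0\). There are \(N_\varepsilon\) and \(T\), independent of \(\nu\), with the following property. For all sufficiently small \(\nu\), put \(\theta:=(\nu/M)^{1/n}\). There is an interval observer with at most \(N_\varepsilon\) records of fixed dimension, and a data buffer of duration \(2T\theta\), whose half-widths for \(x_{\ell+1}\), \(0<\ell<n\), are at most \((K_{n,\ell}+4\varepsilon)a_\ell\) outside a time set of measure at most \((N_\varepsilon+1)T\theta\).
\end{theorem}

\begin{IEEEproof}
Choose a smooth \(\psi\) supported in \((-1,0)\) with \(\int\psi p=p(0)\) for all polynomials \(p\) of degree less than \(n\). For \(0\le\ell<n\) and \(t\ge T\theta\), define
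\[
D_\ell y(t):=(-T\theta)^{-\ell}\int_{-1}^0\psi^{(\ell)}(s)\,y(t+T\theta s)\,ds.
\]
Put \(w:=f(x,u)\). Integration by parts and Taylor's formula give
\begin{equation}
\begin{aligned}
x_{\ell+1}&=D_\ell y-D_\ell v+b_\ell,\\
b_\ell(t)&:=\frac{T^{n-\ell}a_\ell}{M}\int_{-1}^0G_\ell(s)\,w(t+T\theta s)\,ds,
\end{aligned}
\label{eq:bias}
\end{equation}
with the smooth kernel
\[
G_\ell(s):=\int_{-1}^s\psi(s')\frac{(s'-s)^{n-\ell-1}}{(n-\ell-1)!}\,ds'.
\]
Moreover, \(|D_\ell v|\le\|\psi^{(\ell)}\|_1T^{-\ell}a_\ell\).

Choose \(T\) so large that two properties hold for \(0<\ell<n\). The first is \(|D_\ell v|\le\varepsilon a_\ell\). The second is that \(|g|\le1\) and \(|g^{(n)}|\le1\) on \([-T,T]\) imply \(|g^{(\ell)}(0)|\le K_{n,\ell}+\varepsilon\). If the second failed for arbitrarily large \(T\), an Arzel\`a--Ascoli limit would violate \eqref{eq:kolmogorov}. Apply it to the rescaled half-difference of any two signals \(x_1\) consistent with the measurements. It follows that \(y\) on \([s-T\theta,s+T\theta]\) determines a number \(m_\ell(s)\) with
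\begin{equation}
|m_\ell(s)-x_{\ell+1}(s)|\le(K_{n,\ell}+\varepsilon)a_\ell.
\label{eq:hindsight}
\end{equation}

Next choose \(\delta\) with \(1/\delta\) an integer, and use input cells of diameter at most \(\delta/\Lambda\). Divide \([t-T\theta,t]\) into \(1/\delta\) equal parts. The feature vector \(\phi(t)\) lists \(D_0y(t),\ldots,D_{n-1}y(t)\) and the fraction of each part that \(u\) spends in each cell. It is continuous in \(t\) and lies in a bounded set independent of small \(\nu\).

Suppose that \(\|\phi(t)-\phi(s)\|_1<\delta\). By \eqref{eq:bias} and \(|\dot x|\le S\), all states on the two windows are within \(2\delta\) of \(x(t)\) once \(\nu\) is small. As in Lemma~\ref{lem:link}, the means of \(w\) over corresponding parts then differ by \(O(\delta)\). Since \(G_\ell\) is Lipschitz,
\[
|b_\ell(t)-b_\ell(s)|\le K_2T^{n-\ell}\delta a_\ell,
\]
where \(K_2\) depends only on \(\psi,n,L,M\). Fix \(\delta\) so that this is at most \(\varepsilon a_\ell\). Together with \eqref{eq:bias} and \eqref{eq:hindsight}, this gives
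\begin{equation}
\begin{split}
\big|x_{\ell+1}(t)-D_\ell y(t)-[m_\ell(s)-D_\ell y(s)]\big|\qquad\\
\le(K_{n,\ell}+4\varepsilon)a_\ell.
\end{split}
\label{eq:table}
\end{equation}

Open a record at \(s=T\theta\), and open another whenever \(\phi\) is at \(\ell_1\) distance at least \(\delta\) from all recorded features. A record opened at \(s\) holds \(\phi(s)\). It is completed at \(s+T\theta\) by the numbers \(m_\ell(s)-D_\ell y(s)\). The recorded features are \(\delta\)-separated, so their number has a bound \(N_\varepsilon\) independent of \(\nu\).

Output the intervals \eqref{eq:table} when some completed record is at distance less than \(\delta\). Otherwise output the coordinate ranges of \(\Omega\). The enclosure always holds. The second case occurs only before time \(T\theta\) or within \(T\theta\) after a record is opened.
\end{IEEEproof}

\subsection{A Non-Minimum-Phase Plant}

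The following example attains both bounds in \eqref{eq:sandwich}. Let \(0\le L<1\), and consider
\[
\dot x_1=-x_2+f(x_2,u)+d_1,\qquad \dot x_2=f(x_2,u)+d_2,
\]
with \(y=x_1\), \(|d_1|,|d_2|\le\nu\), no measurement noise, no delay, and \(c^\top x=x_2\). The plant has an invariant zero at \(1\), and \(L^*=1\). Let \(\Omega\) and \(\mathbb W\) be neighborhoods of the origin. For sufficiently small \(\nu\),
\begin{equation}
\Jpt=4\nu+\frac{2\nu}{1-L},\qquad
\Jint=4\nu+\frac{4\nu}{1-L}.
\label{eq:example}
\end{equation}

To prove this, put \(\gamma:=\nu/(1-L)\). For two motions with equal outputs, the differences satisfy \(\tilde w=e_2-\tilde d_1\) and \(\dot e_2=e_2-\tilde d_1+\tilde d_2\). Boundedness on \(\R\) gives \(\Jsm\le4\nu\), and the link \(|\tilde w|\le L|e_2|\) gives \(\Jkn\le2\gamma\). The upper bounds in \eqref{eq:example} now follow from \eqref{eq:sandwich}.

For the lower bounds, define three motions on \(\R\).
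\begin{itemize}
\item \(P\) has \(x=(0,\gamma e^{Lt})\), \(w=Lx_2\), and \(d=(\nu e^{Lt},0)\) for \(t\le0\). For \(t>0\), it has \(d=0\), and an input \(w=O(\nu)\) steers it to the origin in unit time and keeps it there. This is possible because \((A,B)\) is controllable.
\item \(Q\) has \(x=(0,2\nu e^{\min\{t,0\}})\) and \(w=x_2-d_1\), with \(d=0\) for \(t\le0\) and \(d=(\nu,-\nu)\) for \(t>0\).
\item \(R\) has \(x=(0,\gamma e^t)\), \(w=x_2\), and \(d=0\) for \(t\le0\), and it equals \(P\) for \(t>0\).
\end{itemize}
At each time at most one of them has a nonzero disturbance, so their signed sums are motions for small \(\nu\). The quadruple
\[
(Q+P,\ Q-P,\ -Q+P,\ -Q-P)
\]
is admissible for \(\Jpt\) and has gap \(4\nu+2\gamma\). Replacing \(Q\) by \(Q+R\) makes the outputs of the two middle motions identically zero. The resulting quadruple is admissible for \(\Jint\) and has gap \(4\nu+4\gamma\). This proves \eqref{eq:example}.

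Theorem~\ref{thm:lower} applies to this plant. Both optimal values are proportional to \(\nu\), although \(\Jui\) does not tend to zero with \(\nu\). Moreover, \(\Jint/\Jpt\to2\) as \(L\uparrow1\). In one-shot set-membership estimation of a scalar, the optimal half-width equals the optimal point error \cite{Milanese1991}. The example shows that this identity fails for the asymptotic accuracy of observers that learn.

\section{Conclusion}

For a known linear part and an unknown bounded Lipschitz nonlinearity, two extremal problems for four motions bound the achievable interval width and point error at each node of a delayed network. A finite-memory replay observer approaches both bounds. They are optimal in the limit of a large input Lipschitz constant when the disturbance set is a neighborhood of the origin. For integrator chains with \(\Lambda\ge M\), learning recovers the sharp constants of noncausal differentiation at small noise. The exact optimum for a general plant at a fixed \(\Lambda\), or for a plant without input, is not determined here. Nor is the least memory needed to approach it.

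\end{document}
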